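# A Phase Transition for Branch and Bound with Submodular Relaxations on Random Mean-Risk Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann, Berckey and Buchheim solve constrained submodular minimization problems by branch and bound, convexifying the objective function and the feasible set separately. They observe small trees on random mean-risk instances. We locate a threshold at which this behaviour breaks down. In our model, at most $\beta n$ out of $n$ investments are chosen, and the risk weight is $\kappa\sqrt n$, with $(\beta,\kappa)$ in an explicit open region. Returns are uniform. Variances are independent with distribution function $t^{1+\theta}$, where $\theta$ lies between $-1/2$ and a small positive constant. In probability, the smallest tree has polynomial size for fixed $\theta<0$, size $\exp(\Theta(\sqrt n))$ for $\theta=0$, and size $\exp(\Theta(n))$ for fixed $\theta>0$. More generally, the logarithm of its size has order $\min\{\sqrt n,1/|\theta|\}$ for $\theta<0$ and $\sqrt n+n\theta$ for $\theta\ge0$, whenever this quantity grows faster than $\log n$. The upper bounds use variable branching, while the lower bounds allow arbitrary disjunctions on the binary variables. We also prove an exponential lower bound for a modification of the original instance generator, in a range of risk weights.

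## 1 Introduction

Exact algorithms for minimizing a submodular function $f$ over a set $X\subseteq\{0,1\}^n$ can draw on two convex hulls, that of the epigraph of $f$ and that of $X$. Baumann, Berckey and Buchheim [3] combine them in two ways: (a) by separating inequalities for both polyhedra, and (b) by Lagrangean decomposition. They prove that both approaches give the same bound and use this bound for branch and bound. One of their test problems is risk-averse capital budgeting [1],

$$\begin{aligned}\max\ \ &\varphi(x)=\mu^\top x-\Omega\sqrt{v^\top x}\\ \text{s.t.}\ \ &x\in X=\{x\in\{0,1\}^n\mid a^\top x\le b\}.\end{aligned}\tag{1}$$

Here $\mu_i$, $v_i=\sigma_i^2$ and $a_i$ are the expected return, variance and cost of item $i$, and $\Omega$ is the risk weight. On random instances with up to 1000 items, their trees have at most a few thousand nodes on average. They conclude that little is lost by handling the objective and the constraints separately.

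In this paper, we ask how far this conclusion extends and how much could be gained by better branching. We take $\Omega=\kappa\sqrt n$, so that return and risk have the same order. In the experiments of [3], the ratio $\Omega/\sqrt n$ lies between $0.09$ and $2$.

Our main result concerns unit costs and $b=\lfloor\beta n\rfloor$, where $16\beta^3/3<\kappa^2<8/15$. The returns are uniform on $[0,1]$, and the variances have distribution function $t^{1+\theta}$, all independently. Thus $\theta=-1/2$ gives uniform standard deviations and $\theta=0$ gives uniform variances. For a constant $\theta_0>0$, Theorem 3 gives the following orders of magnitude in probability.

| range of $\theta$ | logarithm of the smallest tree size |
|---|---|
| fixed in $[-1/2,0)$ | $O(\log n)$ |
| $n^{-1/2}\le-\theta=o(1/\log n)$ | $\Theta(1/\lvert\theta\rvert)$ |
| $\lvert\theta\rvert\le n^{-1/2}$ | $\Theta(\sqrt n)$ |
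| $n^{-1/2}\le\theta\le\theta_0$ | $\Theta(n\theta)$ |

The upper bounds are attained by branching on single variables. The lower bounds hold even if the feasible set may be split arbitrarily and the convex hull of each part is known. In particular, uniform returns and variances with one cardinality constraint already force superpolynomial trees.

The exponents have a simple explanation. Adding the $m$ next best items to the optimal solution changes the marginal value of an item by a drift of order $\theta m/n$ and by noise of order $\sqrt m/n$. We show that the logarithm of the tree size is governed by $n$ times the largest resulting increase. Such a comparison of drift and noise is familiar from the Imry–Ma argument for random fields [15].

Section 2 defines the two measures of tree size. Sections 3 and 4 contain a deterministic lower and upper bound. In Section 5, we discuss earlier work and apply these tools to the model above and to a variant of the generator used in [3].

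## 2 The Problem

We assume $0\le\mu_i\le1$ and $0<v_i\le1$. We write $\mathrm{OPT}$ for the value of (1) and $|x|=\sum_ix_i$. For $x\in[0,1]^n$, let $x^\tau$ be the incidence vector of $\{i\mid x_i>\tau\}$. The Lovász extension [16] of $\varphi$ is

$$\hat\varphi(x)=\int_0^1\varphi(x^\tau)\,d\tau .$$

The function $f=-\varphi$ is submodular, and the polyhedron $P_f$ of [3] is the epigraph of $-\hat\varphi$. By [3, Theorem 3], the common bound of both approaches is $\max\{\hat\varphi(x)\mid x\in\operatorname{conv}X\}$. We use two measures for the effort of proving optimality with this bound.

- $N_{\rm var}$ is the smallest number of leaves of a tree that branches on variables, such that $\hat\varphi\le\mathrm{OPT}$ on $Q\cap\operatorname{conv}X$ for the subcube $Q$ of each leaf. Any free variable may be used for branching.
- $N_{\rm gen}$ is the smallest number of sets $X_1,\dots,X_N$ with union $X$ such that $\hat\varphi\le\mathrm{OPT}$ on each $\operatorname{conv}X_j$.

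Clearly $N_{\rm gen}\le N_{\rm var}$. The second measure allows arbitrary disjunctions on $x$, together with all cuts valid for the feasible solutions of a node.

It also bounds the number of inequalities of $P_f$ that have to be generated. Suppose that valid inequalities $y\ge w_j^\top x$ for $j=1,\dots,N$ together imply $y\ge-\mathrm{OPT}$ for all $x\in X$. Then the sets $X_j=\{x\in X\mid w_j^\top x\ge-\mathrm{OPT}\}$ show that $N\ge N_{\rm gen}$.

Until Section 5.2, all costs are one and $b$ is an integer. For $\lambda\ge0$ put

$$\Lambda_\lambda(x)=\varphi(x)+\lambda(b-|x|).$$

The level sets of a point in a subcube $Q$ lie in $Q$. Hence the bound at $Q$ is at most the maximum of $\Lambda_\lambda$ over the binary points of $Q$.

As in parametric algorithms for such problems [13], we replace the square root by its tangents. For $z=(q,u)\in(0,1]\times(0,\infty)$, set $\lambda=1-q$ and $\gamma=q/u$, and define

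$$r_i(z)=\mu_i-\lambda-\gamma v_i,\qquad G(x,z)=\lambda b+\sum_ir_i(z)x_i-\frac{\Omega^2}{4\gamma}.$$

Then

$$\Lambda_\lambda(x)-G(x,z)=\gamma\Big(\sqrt{v^\top x}-\frac{\Omega}{2\gamma}\Big)^2\ge0,\tag{2}$$

with equality if $u=2q\sqrt{v^\top x}/\Omega$. Let $x(z)$ be the incidence vector of $\{i\mid r_i(z)>0\}$. It maximizes $G(\cdot,z)$, with value

$$H(z)=\lambda b+\sum_ir_i(z)^+-\frac{\Omega^2u}{4q}.$$

**Lemma 1.** *Let $x^\star\ne0$ be optimal. There is $z^\star=(q^\star,u^\star)$ with $u^\star=2q^\star\sqrt{v^\top x^\star}/\Omega$ and $\lambda^\star(b-|x^\star|)=0$, such that $r_i(z^\star)\ge0$ if $x_i^\star=1$ and $r_i(z^\star)\le0$ otherwise. In particular, $H(z^\star)=\mathrm{OPT}$.*

*Proof.* Let $\gamma^\star=\Omega/(2\sqrt{v^\top x^\star})$. The affine function $(\mu-\gamma^\star v)^\top x-\Omega^2/(4\gamma^\star)$ is at most $\varphi$ and agrees with it in $x^\star$. So $x^\star$ maximizes it over $\operatorname{conv}X=\{x\in[0,1]^n\mid |x|\le b\}$. Let $\lambda^\star$ be an optimal multiplier of the cardinality constraint. The claims follow from complementary slackness, and $x^\star\ne0$ implies $\lambda^\star<1$. □

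## 3 A Lower Bound for General Branching

If few sets cover $X$, one of them has large probability under any given distribution on $X$. We will show that its barycenter has a value above $\mathrm{OPT}$. The following lemma is a form of Chang's inequality, see [14].

**Lemma 2.** *Let $x\in\{0,1\}^n$ have independent coordinates and mean $p$. Let $\bar x$ be its conditional mean given an event of probability $\pi>0$. Then $\|\bar x-p\|_2^2\le\frac12\ln(1/\pi)$.*

*Proof.* Jensen's inequality and Hoeffding's lemma give $\exp(w^\top(\bar x-p))\le\pi^{-1}\exp(\|w\|_2^2/8)$ for all $w$. Choose $w=4(\bar x-p)$. □

A Lipschitz estimate for $\hat\varphi$ would be too weak for our purpose. We therefore average the solutions $x(z)$ over an interval. Moving away from this average costs only a multiple of the squared distance.

**Theorem 1.** *Let $0<q\le1$ and $0<\delta\le u/2$. Let $t$ be uniform on $[-\delta,\delta]$ and $z_t=(q,u+t)$. Put*

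$$\hat x=\mathbb E_t\,x(z_t),\qquad I=\{i\mid\tfrac14\le\hat x_i\le\tfrac34\},\qquad d=b-|\hat x|.$$

*If $I\neq\emptyset$ and $|d|\le|I|/4$, then*

$$\ln N_{\rm gen}\ \ge\ \frac{u^2}{4\delta}\big(\mathbb E_tH(z_t)-\mathrm{OPT}\big)-\frac{2d^2}{|I|}-\ln(n+1).$$

*Proof.* Add $d/|I|$ to the coordinates of $\hat x$ in $I$. This gives $p\in[0,1]^n$ with $|p|=b$. Draw a binary vector $x$ with independent coordinates and mean $p$. If a sum of independent Bernoulli variables has an integer mean, this mean is a mode [8]. Thus $|x|=b$ has probability at least $1/(n+1)$.

Some set $X_j$ of a smallest cover therefore satisfies $\Pr(x\in X_j,\,|x|=b)\ge1/((n+1)N_{\rm gen})$. Let $\bar x$ be the conditional mean given this event. Then $\hat\varphi(\bar x)\le\mathrm{OPT}$ and $|\bar x|=b$, and $\bar x_i=\hat x_i$ whenever $\hat x_i\in\{0,1\}$. By Lemma 2,

$$\|\bar x-\hat x\|_2^2\le\ln\big((n+1)N_{\rm gen}\big)+2d^2/|I|.\tag{3}$$

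Put $\tau=(\delta-t)/(2\delta)$, which is uniform on $[0,1]$. As $r_i(z_t)$ increases with $t$, we have $x(z_t)=\hat x^\tau$ almost surely. From $|\bar x|=b$ and (2) we obtain

$$\hat\varphi(\bar x)=\mathbb E_t\Lambda_\lambda(\bar x^\tau)\ge\mathbb E_tH(z_t)-\sum_i\mathbb E_t\big[\,|r_i(z_t)|\,\mathbf 1(\bar x_i^\tau\ne\hat x_i^\tau)\big].$$

Only items with $0<\hat x_i<1$ contribute to the sum. For such an item, $r_i(z_t)$ vanishes at $\tau=\hat x_i$, and its derivative in $t$ is at most $4/u^2$. Hence $|r_i(z_t)|\le8\delta|\tau-\hat x_i|/u^2$. Integrating over the values of $\tau$ between $\hat x_i$ and $\bar x_i$ gives

$$\mathrm{OPT}\ge\mathbb E_tH(z_t)-\frac{4\delta}{u^2}\|\bar x-\hat x\|_2^2 .$$

Together with (3), this proves the theorem. □

## 4 An Upper Bound for Variable Branching

Our tree first branches on a small set of items with small reduced costs, a core in the sense of Balas and Zemel [2]. If much of the core is chosen, then removing many items from $x^\star$ becomes unprofitable. Otherwise, adding many items becomes unprofitable. In both cases, a small change of the multiplier excludes the remaining direction. The points that are left are enumerated, as in the analysis of Dey, Dubey and Molinaro [9].

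**Theorem 2.** *Let $\Omega=\kappa\sqrt n$ and $0<c_0<1$. Let $x^\star$ and $z^\star$ be as in Lemma 1, with $\lambda^\star\ge c_0$ and $v^\top x^\star\ge c_0n$, and write $r_i=r_i(z^\star)$. Suppose that for some $k\ge1$,*

*(a) $\Lambda_{\lambda^\star}(x)\le\mathrm{OPT}+\frac kn\|x-x^\star\|_1$ for all $x\in\{0,1\}^n$,*

*(b) for all $t\ge k/n$, at most $nt/c_0$ items satisfy $|r_i|\le t$,*

*(c) for all $t\in[k/n,1/2]$, at least $c_0nt$ items satisfy $-t\le r_i<0$ and $v_i\ge c_0$.*

*Then $\ln N_{\rm var}=O(k+\ln n)$, with a constant depending only on $\kappa$ and $c_0$.*

*Proof.* Put $s=k/n$. We may assume that $s$ is below a small constant, since $N_{\rm var}\le2^n$. Note that $|x^\star|=b$. Let $V=v^\top x^\star$ and $R(F)=\sum_{i\in F}|r_i|$.

If $x$ arises from $x^\star$ by adding a set $A$ and deleting a set $D$, then

$$\ell(A,D):=\Lambda_{\lambda^\star}(x)-\mathrm{OPT}=g\big(v(A)-v(D)\big)-R(A\cup D),$$

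where $g(e)=\Omega(\sqrt{V+e}-\sqrt V)^2/(2\sqrt V)$. We have $0\le g(e)=O(e^2/n)$, and $g''(e)\ge\kappa/(4n)$ for $0<V+e\le n$. Integrating $g''$ over a rectangle gives

$$\ell(A,D)\le\ell(A,\emptyset)+\ell(\emptyset,D)-\frac{\kappa}{4n}v(A)v(D).\tag{4}$$

In the same way, for each set $P$ disjoint from $A$ and from the support of $x^\star$,

$$\ell(A,\emptyset)\le\ell(A\cup P,\emptyset)+R(P)-\frac{\kappa}{4n}v(A)v(P).\tag{5}$$

Condition (b) with $t=c_0|F|/(2n)$ shows $R(F)\ge c_0|F|^2/(4n)$ whenever $|F|\ge2k/c_0$. Call $F$ *light* if $v(F)\le\eta|F|$, where $\eta>0$ is a small constant. If $F$ is light and $|F|\ge16k/c_0$, then adding or deleting $F$ alone gives

$$\ell\le-c_0|F|^2/(8n)\le-2s|F|.\tag{6}$$

Let $M=16k/(\kappa\eta)$. By (c), there is a set $P_0$ outside the support of $x^\star$ with

$$v(P_0)\ge2M,\qquad|P_0|=O(k),\qquad R(P_0)=O(sk).$$

Branch on all variables in $P_0$, and let $Q$ be one of the resulting subcubes. We choose a multiplier $\lambda\ge0$ for $Q$ and call a binary point $x\in Q$ *open* if $\Lambda_\lambda(x)>\mathrm{OPT}$. There are two cases.

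(i) The items of $P_0$ fixed to one have total variance at least $M$. Take $\lambda=\lambda^\star+2s$. By (4) and (a), each binary $x\in Q$ satisfies

$$\Lambda_\lambda(x)-\mathrm{OPT}\le-s|A|+\big[\ell(\emptyset,D)+2s|D|-4s\,v(D)/\eta\big].$$

The bracket is always at most $3s|D|$. For $|D|\ge16k/c_0$ it is nonpositive, by (6) if $D$ is light and by (a) otherwise. So each open point has $|D|=O(k)$ and $|A|\le3|D|$.

(ii) Otherwise, the set $P\subseteq P_0$ of items fixed to zero has $v(P)\ge M$. Take $\lambda=\lambda^\star-2s$. Now

$$\Lambda_\lambda(x)-\mathrm{OPT}\le-s|D|+\big[\ell(A,\emptyset)+2s|A|\big].$$

The bracket is always at most $3s|A|$. If $A$ is light and $|A|\ge16k/c_0$, it is nonpositive by (6). If $A$ is not light, then (5) and (a) bound it by $-s|A|+s|P|+R(P)=-s|A|+O(sk)$. So each open point has $|A|=O(k)$ and $|D|\le3|A|$.

In both cases, an open point satisfies $|A|+|D|=O(k)$ and therefore

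$$R(A\cup D)\le g\big(v(A)-v(D)\big)+2s(|A|+|D|)=O(sk).$$

The number of sets with this property is at most

$$e^{O(k)}\sum_Fe^{-R(F)/s}\le e^{O(k)}\exp\Big(\sum_ie^{-|r_i|/s}\Big)=e^{O(k)},$$

where the last step uses (b).

Continue to branch at every node that contains an open point and has a free variable. Each leaf then consists of a single point or contains no open point, so its bound is at most $\mathrm{OPT}$. The number of leaves is at most $2^{|P_0|}+ne^{O(k)}$. □

## 5 Applications

### 5.1 Capital Budgeting with Unit Costs

For linear objectives, Dey, Dubey and Molinaro [9] proved that random packing problems with a fixed number of constraints have polynomial trees with good probability. Borst, Dadush and Mikulincer [4] treat further distributions. Dey, Molinaro and Xu [11] give a quasi-polynomial bound for a decomposition method in stochastic programming. Lower bounds on random instances go back to Chvátal [6]; see Frieze and Pegden [12] for the Euclidean traveling salesman problem. Exponential lower bounds for general disjunctions are known for specially constructed polytopes and for perturbations of them [7, 10]. None of these results covers the bound of [3]. We are not aware of a published result that determines the size of its trees across a transition.

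With unit costs, Problem (1) can be solved in polynomial time by a parametric method [13], and linear optimization over $X$ is trivial. The lower bounds below are therefore caused by the relaxation alone.

**The Random Model** Fix $\beta,\kappa>0$ with

$$16\beta^3/3<\kappa^2<8/15,\tag{7}$$

for example $\beta=1/4$ and $\kappa=1/2$. Let $b=\lfloor\beta n\rfloor$ and $\Omega=\kappa\sqrt n$. All $\mu_i$ and $v_i$ are independent, $\mu_i$ is uniform on $[0,1]$, and $\Pr(v_i\le t)=t^\alpha$ on $[0,1]$, where $\alpha=1+\theta$. The parameter $\theta\in[-1/2,\theta_0]$ may depend on $n$, and $\theta_0>0$ is a small constant chosen below. Put $L=\ln n$ and

$$K=\begin{cases}\min\{\sqrt n,\,1/|\theta|\}&\text{if }\theta<0,\\ \sqrt n+n\theta&\text{if }\theta\ge0.\end{cases}$$

We fix an error probability $\xi>0$ and assume that $n$ is large. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\beta$ and $\kappa$. Constants $C_\xi$ may also depend on $\xi$. All of them may change from line to line.

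Given $v_i$, the probability of $r_i(z)>0$ is $q(1-v_i/u)^+$. Define

$$\rho(z)=q\,\mathbb E(1-v_1/u)^+,\qquad\psi(u)=u^{-2}\,\mathbb E\big[v_1(1-v_1/u)^+\big],\qquad h(z)=\mathbb EH(z)/n.$$

Then

$$\mathbb E|x(z)|=n\rho(z),\qquad\mathbb E\,v^\top x(z)=nqu^2\psi(u),\qquad\partial_uh(z)=q^2\psi(u)-\frac{\kappa^2}{4q}.\tag{8}$$

Let $c_\alpha=\alpha/((\alpha+1)(\alpha+2))$. For $u\le1$, integration gives

$$\rho(z)=\frac{qu^\alpha}{\alpha+1},\qquad\psi(u)=c_\alpha u^\theta.$$

In this range, $h$ is concave in $u$ for $\theta<0$, affine for $\theta=0$, and convex for $\theta>0$. This is the source of the transition.

For $u\ge1$, we have $\psi'(u)=(3\mathbb Ev_1^2-2u\,\mathbb Ev_1)/u^4\le\theta c_\alpha/u^4$. Consequently,

$$\psi'(u)\le\theta^+/u\quad\text{for all }u>0.\tag{9}$$

Let $\nu(S)$ be the number of points $(\mu_i,v_i)$ in a set $S$. The intersections of at most four half-planes form a class of bounded VC dimension. By the additive and relative Vapnik–Chervonenkis inequalities [5, Sections 3 and 5], there is $B=B(\xi)\ge1$ such that, with probability at least $1-\xi$, all these sets satisfy

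$$|\nu(S)-\mathbb E\nu(S)|\le B\sqrt n,\qquad\tfrac12\mathbb E\nu(S)-CL\le\nu(S)\le2\mathbb E\nu(S)+CL.\tag{10}$$

We call an instance *regular* if (10) holds and no three points are collinear. The latter is true almost surely.

Put $Z(z)=v^\top x(z)-nqu^2\psi(u)$. Both $v_ix_i(z)$ and $r_i(z)^+$ are integrals over $[0,1]$ of indicator functions of such sets. Hence a regular instance satisfies, for all $z$ and all $t\ge0$,

$$\big||x(z)|-n\rho(z)\big|,\quad|Z(z)|,\quad|H(z)-nh(z)|\ \le\ B\sqrt n,\tag{11}$$

$$\#\{i\mid|r_i(z)|\le t\}\le4nt+CL.\tag{12}$$

**The Optimal Solution** Let $z_0=(q_0,u_0)$ be the positive solution of

$$c_\alpha q^3u^\theta=\kappa^2/4,\qquad qu^\alpha=(\alpha+1)\beta.\tag{13}$$

It exists and is unique, since taking logarithms gives a linear system with determinant $2\alpha+1$.

**Lemma 3.** *If $\theta_0$ is small enough, then $z_0$ stays in a compact subset of $(0,1)^2$. Moreover, each regular instance satisfies $x^\star\neq0$, $|x^\star|=b$ and $\|z^\star-z_0\|\le CB/\sqrt n$.*

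*Proof.* For $\theta\le0$ we have $2/15\le c_\alpha\le1/6$. We claim that in this case

$$q^3\psi(u)=\kappa^2/4\ \text{ and }\ \rho(q,u)\le\beta\quad\Longrightarrow\quad u<1\ \text{ and }\ q<1.\tag{14}$$

Indeed, $u\ge1$ would give $\psi(u)\le1/6$ and $q\le2\beta$, contradicting the first inequality in (7). For $u<1$ we have $\psi(u)\ge2/15$, and the second inequality in (7) gives $q<1$. The same estimates apply to (13). By continuity in $\theta$, this proves the first assertion.

Now consider $z'=(q_0,u_0/2)$. As $\rho(z')=2^{-\alpha}\beta$, the vector $x(z')$ is feasible. Note that $H(q,u)\to\lambda b$ as $u\to0$. Using (2), (8), (9) and (11), we get

$$\begin{aligned}\frac{\varphi(x(z'))}n&\ge(1-q_0)2^{-\alpha}\beta+q_0^2\int_0^{u_0/2}\big(\psi(t)-\psi(u_0)\big)dt-o(1)\\&\ge(1-q_0)\beta/4-\theta_0-o(1).\end{aligned}$$

So $|x^\star|\ge\mathrm{OPT}\ge cn$, with the same $c$ for all sufficiently small $\theta_0$.

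The vectors $x^\star$ and $x(z^\star)$ differ in at most two coordinates. Thus $\rho(z^\star)\ge c/2$. Since also $u^\star\le2/\kappa$, the point $z^\star$ lies in a fixed compact subset of $(0,1]\times(0,\infty)$. By compactness, (14) remains true on this set for all $\theta\le\theta_0$ if $\theta_0$ is small.

By Lemma 1 and (11), the point $z^\star$ satisfies the premises of (14) up to $O(B/\sqrt n)$. Again by compactness, $u^\star<1$ and $q^\star<1$ for large $n$. Hence $\lambda^\star>0$ and $|x^\star|=b$. Both equations in (13) now hold at $z^\star$ up to factors $1+O(B/\sqrt n)$. Taking logarithms completes the proof. □

We need the distribution of the items close to the line $r_i(z^\star)=0$, although this line depends on all items. The next lemma shows that the dependence increases probabilities by at most a constant factor, up to a vanishing term.

Let $\hat z$ be a point of the lattice $(L/n)\mathbb Z^2$ closest to $z^\star$. For regular instances, $\hat z$ lies in a deterministic set $\mathcal G$ of $O(B^2n/L^2)$ lattice points, all within $O(B/\sqrt n)$ of $z_0$. Fix a sufficiently small constant $\delta_0>0$, independent of $\xi$. We call item $i$ *near* $z=(q,u)$ if $x_i(q,u-\delta_0)\ne x_i(q,u+\delta_0)$.

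**Lemma 4.** *For each $z\in\mathcal G$, let $E_z$ be an event of probability at most $\pi$ that is determined by the items near $z$ and their data. Then the probability that the instance is regular and $E_{\hat z}$ occurs is at most $CB^2\pi+o(1)$.*

*Proof.* In a regular instance, $x(\hat z)$ and $x^\star$ differ in $O(L)$ coordinates by (12). So $z=\hat z$ satisfies

$$\big||x(z)|-b\big|\le CL,\qquad\Big|v^\top x(z)-\frac{\Omega^2u^2}{4q^2}\Big|\le CL.\tag{15}$$

Fix $z\in\mathcal G$, and condition on the set of near items and their data. Except with exponentially small probability, there are at most $\beta n/2$ near items. The other items are conditionally independent and identically distributed. The number $m$ of those with $x_i(z)=1$ is binomial, with success probability bounded away from zero and one.

The first condition in (15) confines $m$ to an interval of length $O(L)$ above $\beta n/3$. This has probability $O(L/\sqrt n)$. Given these $m$ items, their values $v_i$ are independent, identically distributed and bounded, with variance at least $c$. By the Berry–Esseen theorem, the second condition then has probability $O(L/\sqrt n)$.

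Thus $E_z$ and (15) occur together with probability at most $C\pi L^2/n+e^{-cn}$. It remains to sum over $\mathcal G$. □

**The Slope of the Lagrangean** The following estimate will give condition (a) of Theorem 2.

**Lemma 5.** *Except with probability $3\xi$, the instance is regular and*

$$H(q^\star,u)\le\mathrm{OPT}+(C_\xi K+CL)\,|u-u^\star|\quad\text{for all }0<u\le2/\kappa.$$

*Proof.* Consider a regular instance and write $q=q^\star$. The function $H(q,\cdot)$ is continuous and piecewise smooth, with derivative

$$W(u)=\frac q{u^2}\,v^\top x(q,u)-\frac{\Omega^2}{4q}=n\,\partial_uh(q,u)+\frac q{u^2}Z(q,u).$$

Lemma 1 gives $W(u^\star)=O(1)$, and hence $n\,\partial_uh(z^\star)=O(B\sqrt n)$.

First let $|u-u^\star|\ge\delta_0$. By (8) and (11),

$$H(q,u)-\mathrm{OPT}\le nq^2\int_{u^\star}^u\big(\psi(t)-\psi(u^\star)\big)dt+CB\sqrt n.$$

For $\theta\ge0$, the integral is at most $C\theta$ by (9). For $\theta<0$, it is at most $-c|\theta|$, because $\psi$ is nonincreasing and $\psi'\le-c|\theta|$ around $u^\star$. In both cases, the right-hand side is at most $CB^2K$, which suffices.

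Now let $u=u^\star+t$ with $|t|\le\delta_0$. Then

$$W(u)=nq^2\big(\psi(u)-\psi(u^\star)\big)+O\big(1+B\sqrt n\,|t|+|Z(q,u)-Z(z^\star)|\big).\tag{16}$$

Let $M$ be a large constant multiple of $B$. If $\theta\ge-M/\sqrt n$, then (11) and (16) give $|W(u)|\le C(n|\theta|+B\sqrt n)\le C_\xi K$, and we are done.

If $\theta<-M/\sqrt n$, the first term in (16) has the sign of $-t$ and absolute value at least $cn|\theta t|$. Half of it absorbs the term $O(B\sqrt n|t|)$. To obtain $\operatorname{sign}(t)W(u)\le C_\xi K+CL$, it is therefore enough to prove, for a small constant $c_1>0$, that

$$|Z(q,u^\star+t)-Z(z^\star)|\le c_1n|\theta t|+C_\xi/|\theta|+CL\quad\text{for all }|t|\le\delta_0.\tag{17}$$

Fix $z\in\mathcal G$ and put $\Delta_z(t)=Z(z+(0,t))-Z(z)$. On either side of $t=0$, this is a centered sum over a nested family of sets of items. Symmetrization and Doob's inequality give

$$\mathbb E\sup_{|t|\le\delta}\Delta_z(t)^2\le Cn\delta\quad\text{for }\delta\le\delta_0.$$

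Apply Markov's inequality with $\delta=\min\{\delta_0,2^j/(n\theta^2)\}$ for $j=0,1,\dots$. The probability that $|\Delta_z(t)|>c_1n|\theta t|+M'/|\theta|$ for some $|t|\le\delta_0$ is at most

$$\frac C{M'^2}+\sum_{j\ge1}\frac{C\,2^j}{(M'+c_12^{j-1})^2}=O(1/M').$$

This event is determined by the items near $z$. By Lemma 4, for large $M'=M'(\xi)$ it occurs at $\hat z$ in a regular instance with probability at most $2\xi$. Replacing $\hat z$ by $z^\star$ changes each $\Delta(t)$ by $O(L)$, by (12). This proves (17). □

**The Gain from Averaging** We next find an interval to which Theorem 1 can be applied. For large $\theta\sqrt n$, the convexity of $h$ provides it. Otherwise we try several scales until the noise has the right sign.

**Lemma 6.** *If $K/L\to\infty$, then $\ln N_{\rm gen}\ge K/C_\xi$ except with probability $3\xi$. If $\theta\sqrt n\to\infty$, the constant can be chosen independently of $\xi$.*

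*Proof.* For $z\in\mathcal G$ and $L^2/n\le\delta\le\delta_0$, we use the notation of Theorem 1 and put $Y_z(\delta)=\mathbb E_tH(z_t)-H(z)$. Only a bounded number of deterministic values of $\delta$ will occur.

The difference $|\hat x|-|x(z)|$ is a sum of independent terms in $[-1,1]$, each nonzero with probability $O(\delta)$. Its mean is $O(n|\theta|\delta^2)$, since $\partial_u^2\rho=O(|\theta|)$. By Bernstein's inequality, with probability $1-o(1)$ it deviates from its mean by $O(\sqrt{n\delta L})$ for all $z\in\mathcal G$.

Assume this, and let $z=\hat z$ in a regular instance. Then (15) and (10) give

$$|d|=O\big(\sqrt{n\delta L}+n|\theta|\delta^2\big),\qquad|I|\ge cn\delta.$$

In particular $|d|\le|I|/4$, as $\delta_0$ is small. Moreover, (2) shows $H(\hat z)\ge G(x^\star,\hat z)=\mathrm{OPT}-O(L^2/n)$. If $Y_{\hat z}(\delta)\ge0$, Theorem 1 therefore yields

$$\ln N_{\rm gen}\ge c\,Y_{\hat z}(\delta)/\delta-C(L+n\theta^2\delta^3).\tag{18}$$

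Let $M$ be a large constant multiple of $B$, and suppose first that $\theta\ge M/\sqrt n$. Take $\delta=\delta_0$. Since $\partial_u^2h\ge c\theta$, we get $Y_{\hat z}(\delta)\ge cn\theta\delta^2-2B\sqrt n$ from (11). For small $\delta_0$ and large $M$, inequality (18) gives $\ln N_{\rm gen}\ge cn\theta\ge cK/2$. This also proves the second assertion.

Now suppose that $\theta<M/\sqrt n$. Put $K_0=\min\{\sqrt n,1/|\theta|\}$, so that $K_0\ge K/C_\xi$. We consider the scales

$$\delta_j=\eta^jK_0^2/n,\qquad j=1,\dots,J,$$

where $J$ and $\eta\le\delta_0$ depend on $\xi$ and are chosen below. Note that $n\delta_j/L^2\to\infty$. For fixed $z\in\mathcal G$ and $\delta=\delta_j$, write

$$Y_z(\delta)=\sum_i\omega_{ij}-q\Big(\mathbb E_t\frac1{u+t}-\frac1u\Big)v^\top x(z),\tag{19}$$

where

$$\omega_{ij}=\mathbb E_t\big[\,|r_i(z_t)|\,\mathbf 1(x_i(z_t)\ne x_i(z))\big].$$

The coefficient of $v^\top x(z)$ in (19) is $O(\delta^2)$, and $\mathbb EY_z(\delta)=O(n|\theta|\delta^2)$.

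We have $0\le\omega_{ij}\le C\delta_j$, and $\omega_{ij}\ne0$ has probability $O(\delta_j)$. Conversely, $\omega_{ij}\ge c\delta_j$ if $v_i\in[u/4,u/2]$ and $r_i(z_t)$ vanishes for some $|t|\le\delta_j/2$. This has probability at least $c\delta_j$. It follows that

$$\operatorname{Var}\omega_{ij}=\Theta(\delta_j^3),\qquad|\operatorname{Cov}(\omega_{ij},\omega_{ij'})|\le C\delta_j\delta_{j'}^2\quad\text{for }j<j'.$$

Let $S_j$ be the sum $\sum_i\omega_{ij}$, standardized to mean zero and variance one. The correlations between the $S_j$ are $O(\sqrt\eta)$. Their summands are bounded by $O((n\delta_J)^{-1/2})=o(1)$. By the multivariate central limit theorem, every subsequential limit of $(S_1,\dots,S_J)$ is Gaussian, along any sequence of points $z$.

A standard normal variable is at most $1$ with probability less than $0.85$. Hence, if $\eta$ is small in terms of $J$ and $n$ is large,

$$\Pr(S_j\le1\text{ for all }j)\le0.9^J\quad\text{for all }z\in\mathcal G.$$

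This event is determined by the items near $z$. Choose $J$ so large that the bound in Lemma 4 is at most $\xi+o(1)$. Outside the exceptional events, some $j$ has $S_j>1$ at $\hat z$. For $\delta=\delta_j$, (19) and (11) then give

$$Y_{\hat z}(\delta)\ge\sqrt n\,\delta^{3/2}\big(c-C|\theta|\sqrt{n\delta}-CB\sqrt\delta\big).$$

Both $|\theta|\sqrt{n\delta}$ and $\sqrt\delta$ are at most $\sqrt\eta$. For small $\eta$, the bracket is thus at least $c/2$. Since $n\theta^2\delta^3\le1$, we conclude from (18) that

$$\ln N_{\rm gen}\ge c\sqrt{n\delta}-CL\ge c\,\eta^{J/2}K_0-CL\ge K/C_\xi.\qquad\square$$

**The Size of the Tree** We can now combine the two bounds.

**Theorem 3.** *Let $\beta,\kappa>0$ satisfy (7). There are constants $\theta_0,C>0$, and for each $\xi>0$ a constant $C_\xi$, with the following property. For every sequence $\theta=\theta(n)\in[-1/2,\theta_0]$ and all large $n$, the random unit-cost instance satisfies*

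$$\ln N_{\rm var}\le C_\xi K+C\ln n$$

*with probability at least $1-\xi$. If $K/\ln n\to\infty$, then with probability at least $1-\xi$,*

$$K/C_\xi\ \le\ \ln N_{\rm gen}\ \le\ \ln N_{\rm var}\ \le\ C_\xi K.$$

*Proof.* We verify the assumptions of Theorem 2 with $k=C_\xi K+CL$ and a constant $c_0$ independent of $\xi$. The bounds on $\lambda^\star$ and $v^\top x^\star$ follow from Lemmas 1 and 3.

For binary $x\ne0$, put $u(x)=2q^\star\sqrt{v^\top x}/\Omega\le2/\kappa$. By (2), we have $\Lambda_{\lambda^\star}(x)\le H(q^\star,u(x))$. Furthermore,

$$|u(x)-u^\star|\le\frac{2\,|v^\top(x-x^\star)|}{\Omega\sqrt{v^\top x^\star}}\le\frac Cn\|x-x^\star\|_1.$$

So Lemma 5 gives (a). The case $x=0$ follows by letting $u\to0$.

Condition (b) follows from (12). For $t\le1/2$, the region defined by $-t\le r_i(z^\star)<0$ and $u^\star/2\le v_i\le u^\star$ has measure at least $ct$ under the distribution of an item. Hence (10) gives (c).

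Theorem 2 now yields the upper bound, and Lemma 6 the lower bound. Finally, replace $\xi$ by $\xi/6$. □

**Corollary 1.** *In the setting of Theorem 3, let $\theta$ be fixed.*

*(a) If $-1/2\le\theta<0$, then $N_{\rm var}\le n^{O(1)}$ with probability tending to one.*

*(b) If $\theta=0$, then $\ln N_{\rm gen}$ and $\ln N_{\rm var}$ are $\Theta(\sqrt n)$ in probability.*

*(c) If $0<\theta\le\theta_0$, then both are $\Theta(n)$ with probability tending to one.*

### 5.2 Capital Budgeting with Random Costs

The experiments in [3] use the generator of Atamtürk and Narayanan [1]. We model it, after scaling, as follows. Returns and costs are uniform on $[0,1]$, and $\sigma_i=\mu_iU_i$ with $U_i$ uniform on $[0,1]$, all independently. The budget is $b=\beta\sum_ia_i$ with $\beta=1/2$.

This generator produces many items of very small risk. If they are excluded, exponential trees can occur. In the following parameter range, the optimum is $o(n)$, but the relaxation needs exponentially many nodes to prove it.

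**Theorem 4.** *In this model, let $U_i$ be uniform on $[1/2,1]$ instead, and let $\Omega=\kappa\sqrt n$. Assume $0<\beta\le1/2$ and*

$$\sqrt{224\beta/75}\le\kappa^2<9/7.$$

*Then there is $c>0$ such that $N_{\rm gen}\ge e^{cn}$ with probability tending to one. For $\beta=1/2$, this covers all $\kappa\in[1.11,1.13]$.*

*Proof.* We first show that $\mathrm{OPT}=o(n)$. Let $m(\gamma)=\mathbb E[((\mu_1-\gamma v_1)^+)^2]$. For $\tau\in[0,1]$ we have

$$\int_0^\tau(t-t^2)^2dt\le\tau/25.$$

Indeed, the difference of both sides is largest at $\tau=0$ or at $\tau=(1+5^{-1/2})/2$. At the latter point, $\tau^2/3-\tau^3/2+\tau^4/5=0.03992\ldots<1/25$. Substituting $t=\gamma U_1^2\mu_1$ now gives

$$m(\gamma)\le\frac{\mathbb EU_1^{-4}}{25\gamma^2}=\frac{14}{75\gamma^2}.$$

For feasible $x\ne0$, put $\gamma=\Omega/(2\sqrt{v^\top x})$ and $\lambda=\sqrt{m(\gamma)/\beta}\le\beta^{-1/2}$. Then

$$\varphi(x)\le\lambda b+\sum_i(\mu_i-\lambda a_i-\gamma v_i)^+-\frac{\Omega^2}{4\gamma}.$$

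For fixed $\lambda$ and $\gamma$, each summand has mean at most $m(\gamma)/(2\lambda)$. As in (11), the sum is within $o(n)$ of its mean, uniformly in $\lambda$ and $\gamma$, with probability tending to one. Therefore

$$\varphi(x)\le n\Big(\sqrt{\beta\,m(\gamma)}-\frac{\kappa^2}{4\gamma}\Big)+o(n)\le o(n).$$

Next let $p=\frac\beta2\mathbf 1$. Since $\mathbb Ev_1=7/36$ and $\kappa^2<9/7$, there is $c_1>0$ with

$$\hat\varphi(p)=\frac\beta2\,\varphi(\mathbf 1)=\frac\beta2\Big(\frac12-\frac{\kappa\sqrt7}6+o(1)\Big)n\ge c_1n.$$

A binary vector with independent coordinates and mean $p$ is feasible with probability at least $1/2$, by Markov's inequality. By Lemma 2, the convex hull of some set in a smallest cover contains a point $\bar x$ with

$$\Delta:=\|\bar x-p\|_1\le\sqrt{n\ln(2N_{\rm gen})/2}.$$

The level sets of $\bar x$ and $p$ differ in $\Delta$ coordinates on average. Changing $j$ coordinates changes $\varphi$ by at most $j+\Omega\sqrt j$. By Jensen's inequality,

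$$o(n)=\mathrm{OPT}\ge\hat\varphi(\bar x)\ge c_1n-\Delta-\kappa\sqrt{n\Delta}.$$

Thus $\Delta$ is at least a constant multiple of $n$, and so is $\ln N_{\rm gen}$. □

## 6 Conclusion

For a family of random mean-risk problems with unit costs, we have determined the size of the smallest trees based on the bound of [3] across a phase transition, up to constant factors in the exponent. Whether the trees are small depends on the supply of items with small variance. In the range where our bounds match, more general branching, stronger cuts for the feasible set and a better selection of inequalities from $P_f$ can change only the constant in the exponent. A larger improvement requires a different bound. Candidates are inequalities that use the objective function and the constraint jointly, such as those of Yu and Ahmed [17] and Yu and Küçükyavuz [18], which our lower bounds do not cover.

Our upper bound concerns the best tree, and we do not know whether standard branching rules attain it. For general costs, we have shown an exponential regime but have not determined the transition window.

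## Bibliography

[1] A. Atamtürk and V. Narayanan. Polymatroids and mean-risk minimization in discrete optimization. *Oper. Res. Lett.*, 36(5):618–622, 2008.

[2] E. Balas and E. Zemel. An algorithm for large zero-one knapsack problems. *Oper. Res.*, 28(5):1130–1154, 1980.

[3] F. Baumann, S. Berckey, and C. Buchheim. Exact algorithms for combinatorial optimization problems with submodular objective functions. In *Facets of Combinatorial Optimization*, pages 271–294. Springer, 2013.

[4] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *Proceedings of SODA 2023*. arXiv:2203.11863.

[5] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[6] V. Chvátal. Hard knapsack problems. *Oper. Res.*, 28(6):1402–1411, 1980.

[7] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Proceedings of the 35th Computational Complexity Conference*, 2020.

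[8] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35:1317–1321, 1964.

[9] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. In *Proceedings of SODA 2021*. Full version: arXiv:2007.15192.

[10] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

[11] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

[12] A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. *Random Structures & Algorithms*, 51(3):375–403, 2017.

[13] R. Hassin and A. Tamir. Maximizing classes of two-parameter objectives over matroids. *Math. Oper. Res.*, 14(2):362–375, 1989.

[14] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1):173–176, 2014.

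[15] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35:1399–1401, 1975.

[16] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[17] J. Yu and S. Ahmed. Polyhedral results for a class of cardinality constrained submodular minimization problems. *Discrete Optimization*, 24:87–102, 2017.

[18] Q. Yu and S. Küçükyavuz. Strong valid inequalities for a class of concave submodular minimization problems under cardinality constraints. *Mathematical Programming*, 201:803–861, 2023.
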